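# When can a decided stream be switched off? Sharp bounds for sequential multiple testing with asynchronous decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two simple hypotheses are tested in each of a fixed number of independent data streams, with prior information on the set of signals. The familywise error levels $\alpha,\beta$ are such that $|\log\alpha|/|\log\beta|$ is bounded away from zero and infinity. Given bounds on the number of signals, Xing and Fellouris showed that all expected decision times can be minimized simultaneously, to first order, if streams remain observable after their decisions. Here it is determined exactly when this survives if each stream is switched off at its decision. For arbitrary prior information, and under their assumptions allowing temporal dependence, the first-order region of achievable decision times is obtained. With a known number of signals, simultaneous optimality is possible if and only if $|\log\alpha|\sim|\log\beta|$. For i.i.d. observations with finite Kullback–Leibler numbers, the minimax additive regret is characterized up to constants for arbitrary prior information, and it is bounded whenever $\alpha/\beta$ is bounded away from zero and infinity. If the log-likelihood ratios also have finite variance and the number of signals is known, this condition is necessary, and the regret grows like $|\log(\alpha/\beta)|$. If, moreover, all streams share the same pair of hypotheses, the exact constant is found. For three or more streams, it changes value on the scale $|\log(\alpha/\beta)|\asymp\sqrt{|\log\alpha|}$.

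## 1. Introduction

Sensor networks, screening studies and trials with several arms produce parallel streams of data, with one hypothesis to be tested per stream. Sequential procedures for this task differ in when they decide and in how long they keep observing.

A *synchronous* procedure observes all streams up to a single stopping time and makes every decision then. Song and Fellouris (2017) found first-order optimal rules of this kind under bounds on the number of signals, and Xing (2026) treated arbitrary prior information. Liu and Song (2026) showed that, for i.i.d. data, several first-order optimal synchronous rules are within an additive constant of the optimum.

Xing and Fellouris (2023), cited below as XF, gave each stream its own decision time. Under bounds on the number of signals, they found one procedure that is first-order optimal for every stream and every signal configuration. It keeps reading a stream after classifying it, because prior information turns evidence about one stream into evidence about the others.

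Often this is impossible, for example because a closed arm of a trial enrols no more patients. We call a procedure that never reads a stream after its decision a *switch-off* procedure. Bartroff and Song (2014) control both familywise error rates with such procedures. Their optimality under prior information was left open by Song and Fellouris (2017) and, in the stream-by-stream form studied here, by XF (Section 9).

We determine how far the theorem of XF extends to switch-off procedures. The streams are independent, their number is fixed, and the hypotheses are simple. In (ii)–(iv), $|\log\alpha|/|\log\beta|$ stays bounded away from zero and infinity.

(i) Up to an arbitrary deadline, any procedure can be converted into a switch-off procedure that behaves identically in law until its first wrong decision (Theorem 3.1). Continued monitoring thus matters only after an error.

(ii) Under the assumptions of XF and for arbitrary prior information, we find all achievable first-order limits of the expected decision times (Theorem 4.1). Under bounds on the number of signals, simultaneous optimality is possible exactly when the limit of $|\log\alpha|/|\log\beta|$ lies in an explicit window. The window is the single point 1 if the number is known.

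(iii) For i.i.d. observations and arbitrary prior information, we characterize up to constants the minimax excess over the unrestricted optima, and one explicit procedure attains this order (Theorem 5.1). With finite variances, the excess grows like $|\log(\alpha/\beta)|$ if the number of signals is known. If the number is only bounded and $|\log\alpha|/|\log\beta|$ is fixed, the excess is bounded inside the window, of order $\sqrt{|\log\alpha|}$ at its endpoints, and of order $|\log\alpha|$ outside it (Theorem 5.2).

(iv) With a known number of signals and identical i.i.d. testing problems with finite variances, we find the exact constant as $|\log(\alpha/\beta)|\to\infty$, however slowly (Theorem 5.3).

Simultaneous optimality also fails when only one stream can be sampled at a time (Xing and Fellouris, 2026), because the streams then compete for a sensor. There is no such competition here. The obstruction is that a stream decided at the looser error level stops supplying evidence that is needed at the stricter one.

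Several of our tools are classical. Combining one-sided likelihood ratio tests, and comparing arbitrary tests with their passage times, follows Lorden (1977). The pilot stage is in the spirit of Kiefer and Sacks (1963), and inclusion-minimal alternatives appear in Xing (2026). The proof of (i) resembles the genie argument for successive decoding (Rimoldi and Urbanke, 1996).

Section 2 states the problem and Section 3 introduces the procedures. Sections 4 and 5 contain the first-order and second-order results, and Section 6 lists open problems. The main proofs are in Appendices A–D.

We write $[n]=\{1,\dots,n\}$, $\wedge$ and $\vee$ for minimum and maximum, $x^+=x\vee0$, and $\triangle$ for symmetric difference. The relations $x\sim y$, $x\lesssim y$ and $x\asymp y$ mean that $x/y\to1$, that $\limsup x/y\le1$, and that $x/y$ is bounded away from zero and infinity.

## 2. Problem formulation

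There are $K\ge2$ independent streams $X_k=\{X_k(n),n\in\mathbb N\}$ with values in Polish spaces. Stream $k$ has law $\mathrm P_k^1$ (a *signal*) or $\mathrm P_k^0$ (a *noise*). The joint law is $\mathrm P_A$ when the set of signals is $A$.

It is known that $A\in\Pi$, where each stream is a signal for some member of $\Pi$ and a noise for another. The main example is
$$\Pi_{l,u}=\{A\subseteq[K]:l\le|A|\le u\},\qquad 0\le l\le u\le K,\quad u>0,\quad l<K.$$

Let $\mathcal F_k(n)$ be generated by the first $n$ observations of stream $k$. Let $\mathcal F(n)$ be generated by all the $\mathcal F_k(n)$ and an independent uniform variable $U$, used for randomization. This stays within the model of XF, since $U$ can be attached to the first observation.

A *procedure* $\chi=(\mathbf T,\mathbf D)$ consists of $\{\mathcal F(n)\}$-stopping times $T_k\ge1$ and $\mathcal F(T_k)$-measurable decisions $D_k\in\{0,1\}$. We identify $\mathbf D$ with $\{k:D_k=1\}$. The class $\Delta(\alpha,\beta,\Pi)$ contains the procedures that, under every $A\in\Pi$, terminate almost surely and satisfy
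$$\mathrm P_A(\mathbf D\setminus A\ne\emptyset)\le\alpha,\qquad \mathrm P_A(A\setminus\mathbf D\ne\emptyset)\le\beta .$$

A procedure is *switch-off* if its actions at each time $n$ are a measurable function of $U$ and $\{X_k(n'):n'\le n\wedge T_k,\ k\in[K]\}$. It may use everything that was observed in a stream before that stream was switched off. Let $\Delta^\circ(\alpha,\beta,\Pi)$ be the switch-off members of $\Delta(\alpha,\beta,\Pi)$, and set
$$\mathcal L_{k,A}=\inf_{\chi\in\Delta(\alpha,\beta,\Pi)}\mathrm E_A[T_k],\qquad \mathcal L^\circ_{k,A}=\inf_{\chi\in\Delta^\circ(\alpha,\beta,\Pi)}\mathrm E_A[T_k].$$

We measure the cost of switching off in two ways. Along a sequence $\alpha,\beta\to0$, the efficiency $\mathrm{ARE}^\circ$ is the supremum of the numbers $e$ for which some sequence of procedures in $\Delta^\circ(\alpha,\beta,\Pi)$ satisfies
$$e\,\mathrm E_A[T_k]\lesssim\mathcal L_{k,A}\quad\text{for all }k\in[K],\ A\in\Pi .$$
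The *minimax regret* is
$$R(\alpha,\beta)=\inf_{\chi\in\Delta^\circ(\alpha,\beta,\Pi)}\operatorname{Reg}(\chi),\qquad \operatorname{Reg}(\chi)=\max_{A\in\Pi,\,k\in[K]}\big(\mathrm E_A[T_k]-\mathcal L_{k,A}\big).$$

Put $a=|\log\alpha|$ and $b=|\log\beta|$. In all asymptotic statements, $1/r_0\le a/b\le r_0$ for a fixed $r_0$. Implied constants depend only on the distributions, $\Pi$ and $r_0$, unless stated otherwise.

### 2.1. Distributional assumptions

The laws $\mathrm P_k^1$ and $\mathrm P_k^0$ are equivalent on each $\mathcal F_k(n)$, with log-likelihood ratio $\lambda_k(n)$ and $\lambda_k(0)=0$. For a given $A$, define
$$(Z_k,\mu_k,h_k)=\begin{cases}(\lambda_k,\ I_k,\ a),&k\in A,\\(-\lambda_k,\ J_k,\ b),&k\notin A,\end{cases}$$
where $I_k,J_k\in(0,\infty)$ are specified by one of the following increasingly strong conditions.

* **(A1)** For all $A$, $k$ and $\epsilon>0$, we have $\limsup_n Z_k(n)/n\le\mu_k$ $\mathrm P_A$-a.s. and $\sum_n\mathrm P_A(Z_k(n)\le(\mu_k-\epsilon)n)<\infty$.
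* **(A2)** Each stream is i.i.d. under both hypotheses, and $I_k=\mathrm E_k^1[\lambda_k(1)]$, $J_k=-\mathrm E_k^0[\lambda_k(1)]$.
* **(A3)** Condition (A2) holds, and each $\lambda_k(1)$ has finite variance under both hypotheses.

Condition (A1) is the assumption of XF.

### 2.2. Notations

Dependence on $A$ is often suppressed. Let $\mathcal I_A=\min_{i\in A}I_i$ and $\mathcal J_A=\min_{j\notin A}J_j$. For $S\subseteq[K]$, let $Z_S=\sum_{k\in S}Z_k$ and $\mu_S=\sum_{k\in S}\mu_k$. Then $Z_{A\triangle C}$ is the log-likelihood ratio of $\mathrm P_A$ to $\mathrm P_C$.

The alternatives relevant to stream $k$ are described by
$$\mathcal S_k=\{A\triangle C:\ C\in\Pi,\ k\in A\triangle C\},$$
and $\mathcal M_k$ denotes the inclusion-minimal members of $\mathcal S_k$. For $\Pi_{l,u}$, $i\in A$ and $j\notin A$,
$$\mathcal M_i=\begin{cases}\{\{i,j'\}:j'\notin A\},&|A|=l,\\ \{\{i\}\},&|A|>l,\end{cases}\qquad \mathcal M_j=\begin{cases}\{\{i',j\}:i'\in A\},&|A|=u,\\ \{\{j\}\},&|A|<u.\end{cases}\tag{2.1}$$

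## 3. The proposed switch-off procedures

### 3.1. An exact conversion

The first construction replaces the missing observations of a decided stream by data simulated from the hypothesis accepted for it. It needs none of (A1)–(A3).

**Theorem 3.1.** *For every $\chi\in\Delta(\alpha,\beta,\Pi)$ and $N\in\mathbb N$, there is a switch-off procedure $(\mathbf T',\mathbf D')$ such that, for all $A\in\Pi$, $k\in[K]$ and $\mathbf n\in[N-1]^K$,*
$$\begin{aligned}
\mathrm P_A(\mathbf D'=A,\ \mathbf T'=\mathbf n)&=\mathrm P_A(\mathbf D=A,\ \mathbf T=\mathbf n),\\
\mathrm P_A(\mathbf D'\ne A)&\le\mathrm P_A(\mathbf D\ne A)+\mathrm P_A(\max\nolimits_jT_j>N),\\
\mathrm E_A[T_k']&\le\mathrm E_A[T_k]+N\,\mathrm P_A(\mathbf D\ne A).
\end{aligned}$$

*Proof.* See Appendix A.

The conversion controls the overall error probability, but not the two types separately, since a missed signal may now cause a false alarm. Sections 4 and 5 quantify the cost of preventing this.

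### 3.2. Certified procedures

Let $\ell_B(n)=\sum_{k\in B}\lambda_k(n\wedge T_k)$. Say that $C\in\Pi$ is *refuted at level $h$* by time $n$ if
$$\max_{n'\le n}\ \max_{B\in\Pi}\ \{\ell_B(n')-\ell_C(n')\}\ge h+\log|\Pi| .$$
Stream $k$ is *certified as a signal* once every $C\in\Pi$ with $k\notin C$ is refuted at level $a$. It is *certified as a noise* once every $C\in\Pi$ with $k\in C$ is refuted at level $b$.

A *certified procedure* is specified by bounded *release times* $s_k\ge1$, which are stopping times of the observed data. It switches stream $k$ off at the first $n\ge s_k$ at which $k$ is certified, and decides accordingly, with ties resolved in favour of a signal. The *greedy procedure* $\chi^\circ$ takes $s_k=1$ for all $k$.

**Proposition 3.1.** *Under (A1), every certified procedure belongs to $\Delta^\circ(\alpha,\beta,\Pi)$. Its monitoring version, which uses $\lambda_k(n)$ in place of $\lambda_k(n\wedge T_k)$, belongs to $\Delta(\alpha,\beta,\Pi)$.*

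*Proof.* See Appendix A.

## 4. First-order asymptotic optimality

All our lower bounds start from the following statement about the evidence behind a decision.

**Lemma 4.1.** *Let $\chi\in\Delta(\alpha,\beta,\Pi)$, $A\in\Pi$, $k\in[K]$, $S\in\mathcal S_k$ and $Y=Z_S(T_k)$. Then, for $x>0$,*
$$\mathrm P_A(Y\le h_k-x)\le e^{-x}+(\alpha\vee\beta),\qquad \mathrm E_A[h_k-Y]^+\le2+h_k(\alpha\vee\beta).$$
*If $\chi$ is switch-off, the same holds for $Y=\sum_{j\in S}Z_j(T_j\wedge T_k)$ and for $Y=\sum_{j\in S}Z_j(T_j)$.*

*Proof.* See Appendix B.

Here and below, $\mathrm E[X]^+$ means $\mathrm E[X^+]$. For the rest of this section, $\alpha,\beta\to0$ along a sequence with $a/b\to r\in(0,\infty)$. Let $\rho_k=r$ for $k\in A$ and $\rho_k=1$ for $k\notin A$, and define
$$\mathcal T_A=\Big\{t\in[0,\infty)^K:\ \sum_{j\in S}\mu_j\,(t_j\wedge t_k)\ge\rho_k\ \text{ for all }k\in[K],\ S\in\mathcal M_k\Big\}.$$
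This is a convex polyhedron, closed under increasing any coordinate.

**Theorem 4.1.** *Assume (A1), and let $t^A\in[0,\infty)^K$ for $A\in\Pi$. There are procedures in $\Delta^\circ(\alpha,\beta,\Pi)$ with $\mathrm E_A[T_k]/b\to t^A_k$ for all $k$ and $A$ if and only if $t^A\in\mathcal T_A$ for every $A\in\Pi$.*

*Proof.* See Appendix B.

### 4.1. Comparison with unrestricted procedures

Set $t_k^*=\rho_k/\min_{S\in\mathcal M_k}\mu_S$.

**Corollary 4.1.** *Under (A1), $\mathcal L^\circ_{k,A}\sim\mathcal L_{k,A}\sim b\,t_k^*$ for all $k$ and $A$, and*
$$\mathrm{ARE}^\circ=\min_{A\in\Pi}\ \min_{k\in[K]}\ \min_{S\in\mathcal M_k}\ \frac1{\rho_k}\sum_{j\in S}\mu_j\,(t_j^*\wedge t_k^*)\ \ge\ r\wedge\frac1r .$$

*Proof.* Lemma 5.1 of XF states that $b\,t_k^*\lesssim\mathcal L_{k,A}$. The vector with $t_k=t_k^*$ and all other coordinates large lies in $\mathcal T_A$, which gives the matching upper bound.

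By Theorem 4.1, applied along subsequences, an efficiency $e>0$ is attainable exactly when $t^*/e\in\mathcal T_A$ for every $A$. This gives the formula. The inequality holds because $t_j^*\ge(r\wedge1)/\mu_S$ for every $j\in S$. ∎

Thus each optimum can be attained separately by a switch-off procedure. When $\mathrm{ARE}^\circ<1$ they cannot be attained together, so no procedure is simultaneously optimal even within $\Delta^\circ$.

### 4.2. Bounds on the number of signals

If $l=u$, put $r_-=r_+=1$. If $l<u$, put
$$r_+=1+\min_{|A|=l}\frac{\mathcal I_A}{\mathcal J_A},\qquad \frac1{r_-}=1+\min_{|A|=u}\frac{\mathcal J_A}{\mathcal I_A},$$
with $r_+=\infty$ if $l=0$ and $r_-=0$ if $u=K$.

**Corollary 4.2.** *Assume (A1) and $\Pi=\Pi_{l,u}$. Then*
$$\mathcal T_A=\{t\ge t^*:\ I_it_i+J_jt_j\ge r\vee1\ \text{ for all }i\in A,\ j\notin A\}.\tag{4.1}$$
*Procedures in $\Delta^\circ(\alpha,\beta,\Pi)$ with $\mathrm E_A[T_k]\sim\mathcal L_{k,A}$ for all $k$ and $A$ exist if and only if $r_-\le r\le r_+$.*

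*Proof.* If $|A|=l$, the constraint for $k=i$ and $S=\{i,j\}$ splits into $(I_i+J_j)t_i\ge r$ and $I_it_i+J_jt_j\ge r$. If $|A|>l$, the constraint is $I_it_i\ge r$, which implies $I_it_i+J_jt_j\ge r$. Treating noises in the same way gives (4.1).

For $A\ne\emptyset,[K]$, it follows that $t^*\in\mathcal T_A$ exactly when
$$\frac{r\,\mathcal I_A}{\mathcal I_A+\mathcal J_A\mathbf 1\{|A|=l\}}+\frac{\mathcal J_A}{\mathcal J_A+\mathcal I_A\mathbf 1\{|A|=u\}}\ge r\vee1 .$$
Solving for $r$ gives the window. ∎

**Remark 4.1.** Suppose that all the $I_k$ and $J_k$ equal one number, and let $\underline r=r\wedge(1/r)$.

* If $l=u$, then $\mathrm{ARE}^\circ=(1+\underline r)/2$.
* If $0<l<u<K$, the window is $[1/2,2]$ and $\mathrm{ARE}^\circ=1\wedge(1/2+\underline r)$.

As $\underline r\to0$, both values tend to $1/2$. This is the worst-case efficiency that XF obtained in this setting for procedures that share no data at all.

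## 5. Second-order asymptotic optimality

### 5.1. Arbitrary prior information

For $A\in\Pi$, define the *ideal decision times*
$$\tau_k=\max_{S\in\mathcal M_k}\tau_S(h_k),\qquad\text{where }\ \tau_S(h)=\inf\{n\ge0:Z_S(n)\ge h\}.$$
Under (A2), $\mathcal L_{k,A}=\mathrm E_A[\tau_k]+O(1)$ by Lemma C.2. For a vector $\nu$ of finite stopping times, let
$$\delta_A(\nu)=\max_{k\in[K],\,S\in\mathcal M_k}\mathrm E_A\Big[h_k-\sum_{j\in S}Z_j(\nu_j\wedge\nu_k)\Big]^+ .$$
Then $\delta(\alpha,\beta)=\max_{A\in\Pi}\delta_A(\tau)$ is the expected evidence that would be missing if every stream were switched off at its ideal time. It involves no optimization over procedures.

**Theorem 5.1.** *Assume (A2). For every $\Pi$,*
$$1+R(\alpha,\beta)\ \asymp\ 1+\operatorname{Reg}(\chi^\circ)\ \asymp\ 1+\delta(\alpha,\beta),$$
*and $\delta(\alpha,\beta)\le|\log(\alpha/\beta)|+O(1)$.*

*Proof.* See Appendix C.

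In particular, if $\alpha\asymp\beta$, then $\chi^\circ$ is within $O(1)$ of the unrestricted optimum in every stream and under every configuration. For i.i.d. streams and such error levels, this strengthens the theorem of XF in three ways: the prior information is arbitrary, the excess is bounded, and no decided stream is observed.

### 5.2. Bounds on the number of signals

**Theorem 5.2.** *Assume (A3) and $\Pi=\Pi_{l,u}$.*

*(i) If $l=u$, then $1+R(\alpha,\beta)\asymp1+|\log(\alpha/\beta)|$.*

*(ii) If $l<u$ and $a=rb$ for a fixed $r\in(0,\infty)$, then as $a\to\infty$, with constants that may depend on $r$,*
$$R(\alpha,\beta)\ \begin{cases}=O(1),&r_-<r<r_+,\\ \asymp\sqrt a,&r\in\{r_-,r_+\},\\ \asymp a,&r\notin[r_-,r_+].\end{cases}$$

*Proof.* See Appendix D.

### 5.3. The exact constant for a known number of signals

Let $l=u=m$, and let all streams have the same pair of hypotheses. Write $I,J$ for the Kullback–Leibler numbers, $H=I+J$, and $\sigma_1^2,\sigma_0^2$ for the variances of $\lambda_k(1)$ under $\mathrm P_k^1,\mathrm P_k^0$.

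Fix any $A$ of size $m$. For $p,w\in[0,1]$ and $y\in[0,\infty]^K$, set
$$f(p,y)=\frac{\sum_{i\in A}(p-y_i)^+}{mI},\qquad g(p,y)=\frac{\sum_{j\notin A}(1-p-y_j)^+}{(K-m)J},$$
$$\phi_w(y)=\min_{p\in[0,1]}\{wf(p,y)+(1-w)g(p,y)\}.$$
Let $G_1,\dots,G_K$ be independent standard normal variables. For $x\in[0,\infty]$, $i\in A$ and $j\notin A$, let
$$y_i(x)=\frac{\sigma_1\,(G_i-\min_{i'\in A}G_{i'})}{x\sqrt H},\qquad y_j(x)=\frac{I\sigma_0\,(G_j-\min_{j'\notin A}G_{j'})}{Jx\sqrt H},$$
with $0/0=0$. Finally, define
$$\kappa(x)=\max_{w\in[0,1]}\mathrm E\big[\phi_w(y(x))\big].$$

**Theorem 5.3.** *In this setting, assume (A3). If $d=a-b\to\infty$ and $d/\sqrt a\to x\in[0,\infty]$, then*
$$R(\alpha,\beta)\sim\frac{J}{I+J}\,\kappa(x)\,\log\frac\beta\alpha .$$
*The function $\kappa$ is continuous and nondecreasing, with*
$$\kappa(0)=\frac1{mI+(K-m)J},\qquad\kappa(\infty)=\frac1{I+J}.$$

*Proof.* See Appendix D.

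The case $b-a\to\infty$ follows by exchanging the two hypotheses.

**Remark 5.1.** When $d\gg\sqrt a$, every signal–noise pair lacks evidence at the ideal times, and the constant is the one suggested by (4.1). When $d\ll\sqrt a$, only the slowest signal and the slowest noise need to be delayed. If $I=J$, extrapolating the first-order theory to this regime overstates the regret by the factor $K/2$.

## 6. Conclusion and open problems

For independent streams, observing a decided stream serves only to limit the consequences of an earlier error. With i.i.d. data and error levels of the same order, giving this up costs a bounded number of observations. With unequal levels it can destroy simultaneous optimality, and Theorems 4.1 and 5.1 say when and by how much.

Several questions remain. We have not treated composite hypotheses, where the conversion of Theorem 3.1 is unavailable, or the regimes $a/b\to0$ and $a/b\to\infty$. We have not found the constant at the endpoints of the window in Theorem 5.2(ii). Finally, certified procedures keep track of every member of $\Pi$, and we have optimized neither their computational cost nor the dependence of the implied constants on $K$.

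## Appendix A

This appendix proves the results of Section 3.

**Proof of Theorem 3.1.** Run $\chi$ on surrogate data. Until stream $k$ is decided, its surrogate observations are the real ones. Afterwards, each new one is drawn from the conditional law under $\mathrm P_k^{D_k}$ given the surrogate past of that stream, using fresh randomness extracted from $U$. Streams still undecided at time $N$ are declared noises at that time. This defines a switch-off procedure.

Fix $A\in\Pi$, and let $\eta$ be the first time at which $\chi$ makes a decision that is wrong for $A$, with $\eta=\infty$ if there is none. We claim that, for each $n\le N$, the law of the input to $\chi$ up to time $n$, restricted to $\{\eta\ge n\}$, is the same in the real and surrogate runs.

This is clear for $n=1$. The event $\{\eta\ge n+1\}$ is determined by the input up to time $n$, and on it every decided stream has been assigned its true hypothesis. On this event, the $K$ surrogate entries at time $n+1$ are therefore conditionally independent, each with its true conditional law given its own past. By independence of the streams, this is also the transition law of the real data. The claim follows by induction.

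Hence, restricted to $\{\eta>N\}$, the decisions made by $\chi$ up to time $N$ and their times have the same law in both runs. In both runs, the complementary event has probability at most $\mathrm P_A(\mathbf D\ne A)$. All three assertions follow. ∎

For a finite stopping time $\sigma$, let
$$W_j(\sigma)=\sup_{n\ge\sigma}\{Z_j(\sigma)-Z_j(n)\}\ge0 .$$
Since $e^{-Z_j}$ is a positive $\mathrm P_A$-martingale, Ville's inequality gives
$$\mathrm P_A(W_j(\sigma)\ge x)\le e^{-x},\qquad \mathrm E_A[W_j(\sigma)]\le1.\tag{A.1}$$
For a certified procedure, write $\Lambda_S(n)=\sum_{j\in S}Z_j(n\wedge T_j)$, so that $\ell_A-\ell_C=\Lambda_{A\triangle C}$. By definition,
$$n\ge s_k\ \text{ and }\ \min_{S\in\mathcal S_k}\Lambda_S(n)\ge h_k+\log|\Pi|\quad\Longrightarrow\quad T_k\le n.\tag{A.2}$$

**Proof of Proposition 3.1.** The streams are independent, and the set observed at time $n$ is known at time $n-1$. Hence $\exp(\ell_B-\ell_C)$ is a $\mathrm P_C$-martingale with mean one. By Ville's inequality and a union bound over $B$, the $\mathrm P_C$-probability that $C$ is ever refuted at level $h$ is at most $e^{-h}$.

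Under $\mathrm P_C$, a type-I error requires refuting $C$ at level $a$, and a type-II error requires refuting it at level $b$. This gives the error bounds.

By (A.2), $T_k>n\ge s_k$ implies
$$Z_k(n)<h_k+\log|\Pi|+\sum_{j\ne k}W_j(0).\tag{A.3}$$
Under (A1), $Z_k(n)\to\infty$, so $T_k$ is finite. The same argument applies to the monitoring version. ∎

## Appendix B

This appendix proves the results of Section 4.

**Proof of Lemma 4.1.** Let $S=A\triangle C$. In the three cases, $Y=\sum_{j\in S}Z_j(N_j)$, where $N_j$ equals $T_k$, $T_j\wedge T_k$ or $T_j$, respectively, for $j\in[K]$.

For $\mathbf n\in\mathbb N^K$, the events $\{\mathbf N=\mathbf n\}$ and $\{\mathbf N=\mathbf n,D_k=1\}$ belong to
$$\sigma(U)\vee\mathcal F_1(n_1)\vee\dots\vee\mathcal F_K(n_K).$$
In the last two cases this holds because, on these events, a switch-off procedure reads no other observations up to time $\max_jn_j$. On this $\sigma$-algebra, $d\mathrm P_C/d\mathrm P_A=\exp\{-\sum_{j\in S}Z_j(n_j)\}$.

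Let $E$ be the event that $D_k$ is correct for $A$, which is an error for $C$. Summing over $\mathbf n$ gives
$$\mathrm E_A[e^{-Y}]\le1,\qquad \mathrm E_A[e^{-Y};E]\le\mathrm P_C(E)\le e^{-h_k}.$$
Also, $\mathrm P_A(E^c)\le\alpha\vee\beta$. Markov's inequality gives the first bound. For the second, use $(h_k-Y)^+\le e^{h_k-Y}$ on $E$ and $(h_k-Y)^+\le h_k+e^{-Y}$ on $E^c$. ∎

**Proof of Theorem 4.1.** *Necessity.* Fix $A$, $k$, $S\in\mathcal M_k$ and a small $\epsilon>0$. By (A1), $\sup_n\{Z_j(n)-(\mu_j+\epsilon)n\}$ is almost surely finite. Lemma 4.1 then shows that, with probability tending to one,
$$\sum_{j\in S}(\mu_j+\epsilon)(T_j\wedge T_k)\ge(\rho_k-\epsilon)\,b .$$
Take expectations and use $\mathrm E_A[T_j\wedge T_k]\le\mathrm E_A[T_j]\wedge\mathrm E_A[T_k]$. Dividing by $b$, passing to the limit and letting $\epsilon\to0$ gives the constraint for $(k,S)$.

*Sufficiency.* Fix $\epsilon>0$, and let $N=\lceil\epsilon b\rceil$ and $\hat A=\{k:\lambda_k(N)>0\}$. Use the certified procedure with $s_k=N+\lceil b\,t_k^{\hat A}\rceil$ if $\hat A\in\Pi$, and $s_k=N$ otherwise.

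For $\eta\in(0,1)$, (A1) shows that the event
$$\{Z_j(n)\ge(1-\eta)\mu_jn\ \text{ for all }n\ge N,\ j\in[K]\}$$
has $\mathrm P_A$-probability tending to one. On it, $\hat A=A$. Since $T_j\ge s_j\ge N$, on it we also have, for every $S\in\mathcal S_k$,
$$\Lambda_S(s_k)\ge(1-\eta)\sum_{j\in S}\mu_j(s_j\wedge s_k)\ge(1-\eta)(\rho_k+\epsilon\mu_k)\,b .$$
For small $\eta$ and large $b$, this exceeds $h_k+\log|\Pi|$. By (A.2), $T_k=s_k$, so $T_k/b\to t_k^A+\epsilon$ in probability.

For a sufficiently large constant $c$ and all $n\ge cb$, (A.3) gives
$$\mathrm P_A(T_k>n)\le\mathrm P_A\big(Z_k(n)\le\mu_kn/2\big)+\mathrm P_A\Big(\sum_jW_j(0)\ge\mu_kn/4\Big).$$
The right side is summable in $n$ and does not depend on $b$. Hence $\mathrm E_A[T_k-cb]^+=O(1)$, and $\mathrm E_A[T_k]/b\to t_k^A+\epsilon$. Letting $\epsilon\to0$ sufficiently slowly completes the proof. ∎

## Appendix C

This appendix proves Theorem 5.1. We assume (A2), fix $A\in\Pi$, and write $\mathrm E$ for $\mathrm E_A$. Since $h_k(\alpha\vee\beta)\le r_0$, the expectations in Lemma 4.1 are $O(1)$.

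**Lemma C.1.** *Let $\sigma,\sigma'$ be finite stopping times.*

*(i) $\mathrm E[Z_j(\sigma')-Z_j(\sigma)]^+=O(1+\mathrm E[\sigma'-\sigma]^+)$.*

*(ii) If $S\ne\emptyset$ and $\Gamma\ge0$ is independent of the increments of $Z_S$ after $\sigma$, then $\inf\{n\ge0:Z_S(\sigma+n)-Z_S(\sigma)\ge\Gamma\}$ has mean $O(1+\mathrm E\Gamma)$.*

*Proof.* (i) On $\{\sigma'\le\sigma\}$, the difference is at most $W_j(\sigma')$. Otherwise it is at most $\sum_{\sigma<n\le\sigma'}|Z_j(n)-Z_j(n-1)|$. This sum has mean $\mathrm E|Z_j(1)|\cdot\mathrm E[\sigma'-\sigma]^+$, because $\{\sigma<n\le\sigma'\}\in\mathcal F(n-1)$.

(ii) A random walk with positive drift has $\mathrm E\tau_S(1)<\infty$. By the strong Markov property, $\mathrm E\tau_S(x)\le\lceil x\rceil\,\mathrm E\tau_S(1)$. Now condition on $\Gamma$. ∎

**Lemma C.2.** *For every $k\in[K]$:*

*(i) $\mathrm E[\tau_k-T_k]^+=O(1)$, uniformly over $\chi\in\Delta(\alpha,\beta,\Pi)$;*

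*(ii) $\mathrm E[\tau_S(h_k+\log|\Pi|)-\tau_k]^+=O(1)$ for every $S\in\mathcal S_k$;*

*(iii) $\mathcal L_{k,A}=\mathrm E\tau_k+O(1)$.*

*Proof.* (i) For each $S\in\mathcal M_k$, apply Lemma C.1(ii) with $\sigma=T_k$ and $\Gamma=(h_k-Z_S(T_k))^+$. Lemma 4.1 gives $\mathrm E\Gamma=O(1)$.

(ii) Choose $S'\in\mathcal M_k$ with $S'\subseteq S$. At $\sigma=\tau_{S'}(h_k)\le\tau_k$, we have $Z_S(\sigma)\ge h_k-\sum_jW_j(0)$. Apply Lemma C.1(ii) with $\Gamma=(h_k+\log|\Pi|-Z_S(\sigma))^+$.

(iii) The lower bound follows from (i). The monitoring version of $\chi^\circ$ decides stream $k$ by time $\max_{S\in\mathcal S_k}\tau_S(h_k+\log|\Pi|)$, so (ii) gives the upper bound. ∎

The next lemma shows that missing evidence can be made up at a proportional cost in time.

**Lemma C.3.** *For a certified procedure, let $\nu_k=\tau_k\vee s_k$. Then*
$$\mathrm ET_k\le\mathrm E\nu_k+O(1+\delta_A(\nu)).$$

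*Proof.* Since $T_j\ge s_j$,
$$(\nu_j\wedge\nu_k-T_j\wedge\nu_k)^+\le(\tau_j-T_j)^+ .$$
By Proposition 3.1 and Lemma C.2(i), the right side has mean $O(1)$. Lemma C.1(i) therefore gives, for $S\in\mathcal M_k$,
$$\mathrm E[h_k-\Lambda_S(\nu_k)]^+\le\delta_A(\nu)+O(1).$$
This extends to $S\in\mathcal S_k$, because each additional stream contributes at least $-W_j(0)$. Thus the $\mathcal F(\nu_k)$-measurable variable
$$\Gamma_0=\sum_{S\in\mathcal S_k}\big(h_k+\log|\Pi|-\Lambda_S(\nu_k)\big)^+$$
has mean $O(1+\delta_A(\nu))$.

If $T_k>n\ge\nu_k$, then for every $S\in\mathcal S_k$,
$$\Lambda_S(n)\ge\Lambda_S(\nu_k)+Z_k(n)-Z_k(\nu_k)-\sum_{j\ne k}W_j(\nu_k).$$
By (A.2), stream $k$ is therefore decided no later than the first time after $\nu_k$ at which $Z_k$ has risen by
$$\Gamma=\Gamma_0+\sum_{j\ne k}W_j(\nu_k).$$
This variable depends only on $\mathcal F(\nu_k)$ and the later increments of the other streams. It is thus independent of the increments of $Z_k$ after $\nu_k$, and Lemma C.1(ii) applies. ∎

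**Proof of Theorem 5.1.** For $\chi^\circ$ we have $\nu=\tau$. Lemmas C.2(iii) and C.3 give
$$0\le R(\alpha,\beta)\le\operatorname{Reg}(\chi^\circ)=O(1+\delta(\alpha,\beta)).$$

Conversely, let $\chi\in\Delta^\circ(\alpha,\beta,\Pi)$. By Lemma C.2,
$$\mathrm E[T_j-\tau_j]^+=\mathrm ET_j-\mathrm E\tau_j+\mathrm E[\tau_j-T_j]^+\le\operatorname{Reg}(\chi)+O(1).$$
Lemma 4.1 gives $\delta_A(\mathbf T)=O(1)$. Applying Lemma C.1(i) with $\sigma'=T_j\wedge T_k$ and $\sigma=\tau_j\wedge\tau_k$ yields
$$\delta_A(\tau)\le\delta_A(\mathbf T)+O\Big(1+\sum_j\mathrm E[T_j-\tau_j]^+\Big)=O(1+\operatorname{Reg}(\chi)).$$
Taking the infimum over $\chi$ proves the equivalences.

For the last assertion, let $S\in\mathcal M_k$ and $\sigma=\tau_S(a\wedge b)$. Since $S\in\mathcal S_j$ for all $j\in S$, Lemma C.2(ii) gives $\mathrm E[\sigma-\tau_j\wedge\tau_k]^+=O(1)$. By Lemma C.1(i),
$$\mathrm E\Big[h_k-\sum_{j\in S}Z_j(\tau_j\wedge\tau_k)\Big]^+\le\mathrm E[h_k-Z_S(\sigma)]^++O(1)\le|a-b|+O(1).\qquad∎$$

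## Appendix D

This appendix proves Theorems 5.2 and 5.3. We assume (A3) and $\Pi=\Pi_{l,u}$. By exchanging the two hypotheses if necessary, we may suppose that $d=a-b\ge0$. Indices $i$ range over $A$, and indices $j$ over its complement.

We write $O_1(z)$ and $o_1(z)$ for random variables whose $L^1(\mathrm P_A)$ norm is $O(z)$ and $o(z)$. A maximum or a random selection of finitely many such terms is again such a term. Put
$$\zeta_k=Z_k(\tau_k),\qquad Y_{ij}=(a-\zeta_i-\zeta_j)^+ .$$

**Lemma D.1.** *If $\nu_k\ge\tau_k$ are finite stopping times, then*
$$\delta_A(\nu)=\max_{i,j}\mathrm E[a-Z_i(\nu_i)-Z_j(\nu_j)]^++O(1),$$
*where an empty maximum is zero. In particular, $\delta_A(\tau)=\max_{i,j}\mathrm EY_{ij}+O(1)$.*

*Proof.* By (2.1), each $S\in\mathcal M_k$ is $\{k\}$ or a signal–noise pair. On the event that $\nu_k$ is smallest among the times indexed by $S$, the sum in the definition of $\delta_A(\nu)$ is
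$$Z_S(\nu_k)\ge h_k-\sum_{k'\in S}W_{k'}(\tau_S(h_k)).$$
Otherwise $S=\{i,j\}$ and the sum is $Z_i(\nu_i)+Z_j(\nu_j)$. This proves "$\le$".

For "$\ge$", given $i$ and $j$, take $k=i$ and $S\in\mathcal M_i$ with $S\subseteq\{i,j\}$. The corresponding sum exceeds $Z_i(\nu_i)+Z_j(\nu_j)$ by at most $W_j(0)+W_j(\nu_i\wedge\nu_j)$. ∎

We use two standard facts about random walks with finite variance.

* With positive drift, the expected overshoot over a level is bounded uniformly in the level (Lorden, 1970).
* If $M$ is a fixed linear combination of the centred walks $Z_k(n)-\mu_kn$, and $\sigma,\sigma'$ are integrable stopping times, then Wald's second identity (Gut, 2009, Chapter 1) gives
$$\mathrm E\big(M(\sigma')-M(\sigma)\big)^2=O(\mathrm E|\sigma'-\sigma|).\tag{D.1}$$

Write $\tau_{ij}=\tau_{\{i,j\}}$, $H_{ij}=I_i+J_j$ and $M_{ij}=J_jZ_i-I_iZ_j$, which is a centred walk. These two facts and Wald's first identity give, for $0\le h'\le h$,
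$$\tau_{ij}(h)-\tau_{ij}(h')=\frac{h-h'}{H_{ij}}+O_1\big(1+\sqrt{h-h'}\big).\tag{D.2}$$
Together with (D.1), this gives
$$Z_i(\tau_{ij}(a))-Z_i(\tau_{ij}(b))=\frac{I_i\,d}{H_{ij}}+O_1(1+\sqrt d).\tag{D.3}$$
Expressing $Z_i$ and $Z_j$ through $Z_i+Z_j$ and $M_{ij}$, we also obtain
$$Z_i(\tau_{ij}(a))=\frac{I_ia+M_{ij}(\tau_{ij}(a))}{H_{ij}}+O_1(1),\qquad Z_j(\tau_{ij}(b))=\frac{J_jb-M_{ij}(\tau_{ij}(b))}{H_{ij}}+O_1(1).\tag{D.4}$$
Finally, (2.1) and (A.1) give
$$\zeta_i=\max_jZ_i(\tau_{ij}(a))+O_1(1)\ \text{ if }|A|=l,\qquad \zeta_j=\max_iZ_j(\tau_{ij}(b))+O_1(1)\ \text{ if }|A|=u.\tag{D.5}$$
Each $Z_k(1)$ has positive variance, since $\mathrm EZ_k(1)>0$ and $\mathrm Ee^{-Z_k(1)}=1$.

**Proof of Theorem 5.2.** By Theorem 5.1 and Lemma D.1, it suffices to estimate $\max_{A,i,j}\mathrm E_AY_{ij}$. We already know that it is at most $d+O(1)$.

(i) Let $(i^*,j^*)$ maximize $\tau_{ij}(b)$, and call the maximum $\sigma$. Then $\tau_{j^*}=\sigma$. Let $\theta=\max_{i,j}I_i/H_{ij}<1$. By (D.5), (D.3) and (A.1),
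$$\zeta_{i^*}\le\max_jZ_{i^*}(\tau_{i^*j}(b))+\theta d+O_1(1+\sqrt d)\le Z_{i^*}(\sigma)+\theta d+O_1(1+\sqrt d).$$
Since $Z_{i^*}(\sigma)+Z_{j^*}(\sigma)=b+O_1(1)$, it follows that
$$\sum_{i,j}\mathrm EY_{ij}\ge(1-\theta)\,d-O(1+\sqrt d).$$
This proves (i).

(ii) Here $r\ge1>r_-$. If $|A|>l$, then $\zeta_i\ge a$, so $\mathrm EY_{ij}\le\mathrm EW_j(0)\le1$. This settles the case $l=0$.

Now let $|A|=l\ge1$. Since $|A|<u$, we have $\zeta_j=b+O_1(1)$. By (D.4) and (D.5),
$$\mathrm EY_{ij}=\mathrm E\Big[\min_{j'\notin A}\big(c_{ij'}a+V_{ij'}\big)^+\Big]+O(1),$$
where
$$c_{ij'}=\frac{J_{j'}}{H_{ij'}}-\frac1r,\qquad V_{ij'}=-\frac{M_{ij'}(\tau_{ij'}(a))}{H_{ij'}},\qquad \mathrm EV_{ij'}^2=O(a).$$
Moreover,
$$\max_{|A|=l}\ \max_{i\in A}\ \min_{j'\notin A}c_{ij'}=\frac1{r_+}-\frac1r .$$

If $r<r_+$, every $(A,i)$ has some $c_{ij'}<0$. The inequality
$$(v-z)^+\le\frac{v^2}{4z},\qquad z>0,\tag{D.6}$$
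then gives $\mathrm EY_{ij}=O(1)$.

If $r>r_+$, some $(A,i)$ has all $c_{ij'}>0$, and then $\mathrm EY_{ij}\asymp a$.

If $r=r_+$, every $(A,i)$ has some $c_{ij'}\le0$, so $\mathrm EY_{ij}=O(\sqrt a)$. For the lower bound, take $(A,i)$ with all $c_{ij'}\ge0$. By (D.1) and (D.2), replacing $\tau_{ij'}(a)$ by $\lfloor a/H_{ij'}\rfloor$ changes $V_{ij'}$ by $O_1(a^{1/4})$. Hence $(V_{ij'}/\sqrt a)_{j'\notin A}$ has a centred Gaussian limit. This limit is nondegenerate, because each coordinate contains an independent contribution from its own stream $j'$. With probability bounded away from zero, all the $V_{ij'}$ therefore exceed $\sqrt a$. Thus $\mathrm EY_{ij}\asymp\sqrt a$. ∎

**Proof of Theorem 5.3.** The function $\phi_w(y)$ is bounded, continuous and nonincreasing in $y\in[0,\infty]^K$, and it is uniformly Lipschitz in $w$. This gives the continuity and monotonicity of $\kappa$. The two endpoint values follow from
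$$\phi_w(y(\infty))=\frac wI\wedge\frac{1-w}J,\qquad \phi_w(y(0))=\frac w{mI}\wedge\frac{1-w}{(K-m)J}.$$

Set $q=Jd/H$ and $N=\lfloor b/H-a/\sqrt d\rfloor$, so that $N\sim b/H$. Define
$$\hat y_i=\frac{Z_i(N)-\min_{i'\in A}Z_{i'}(N)}{d},\qquad \hat y_j=\frac{I\,\{Z_j(N)-\min_{j'\notin A}Z_{j'}(N)\}}{Jd}.$$
By the central limit theorem, $\hat y\to y(x)$ in distribution in $[0,\infty]^K$. Here we use that $a\sim b$ when $x<\infty$. Consequently,
$$\max_w\mathrm E\phi_w(\hat y)\to\kappa(x).\tag{D.7}$$

*Step 1: the missing evidence can be predicted at time $N$.* We show that
$$Y_{ij}=q\,(1-\hat y_i-\hat y_j)^++o_1(d).\tag{D.8}$$
For $h\in\{a,b\}$, (D.2) gives $\mathrm E|\tau_{ij}(h)-N|=O(d)+o(a)$. By (D.1),
$$M_{ij}(\tau_{ij}(h))=JZ_i(N)-IZ_j(N)+O_1(\sqrt d)+o_1(\sqrt a).\tag{D.9}$$
Substituting this into (D.4) and (D.5) yields
$$a-\zeta_i-\zeta_j=q\,(1-\hat y_i-\hat y_j)+O_1(\sqrt d)+o_1(\sqrt a).\tag{D.10}$$
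This proves (D.8) when $x>0$.

Now let $x=0$. By (D.3), every pair satisfies
$$Z_i(\tau_{ij}(a))+Z_j(\tau_{ij}(b))=a-q+O_1(\sqrt d).\tag{D.11}$$
Together with (D.5), this gives the domination $0\le Y_{ij}\le q+O_1(\sqrt d)$.

Let $i^*$ and $j^*$ minimize $Z_k(N)$ over $A$ and over its complement. Within each group, the gaps between the minimum and the other values, divided by $\sqrt a$, converge in law to almost surely positive limits. Since $d=o(\sqrt a)$, the following hold with probability tending to one.

* By (D.10), both $Y_{ij}$ and $(1-\hat y_i-\hat y_j)^+$ vanish for $(i,j)\ne(i^*,j^*)$.
* By (D.4) and (D.9), the maxima in (D.5) for $\zeta_{i^*}$ and $\zeta_{j^*}$ are attained at $j^*$ and $i^*$, respectively.

On this event, (D.11) gives $Y_{i^*j^*}=q+O_1(\sqrt d)$, while $\hat y_{i^*}=\hat y_{j^*}=0$. Thus the error in (D.8), divided by $d$, tends to zero in probability. The domination upgrades this to $L^1$.

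*Step 2: lower bound.* Let $\chi\in\Delta^\circ(\alpha,\beta,\Pi)$ have finite regret, and put $Q_k=(Z_k(T_k)-\zeta_k)^+$. Lemmas C.1(i) and C.2(i) give $\mathrm E[\zeta_k-Z_k(T_k)]^+=O(1)$. By Wald's identity and Lemma C.2(iii),
$$\mathrm EQ_k=\mu_k(\mathrm ET_k-\mathrm E\tau_k)+O(1)\le\mu_k\operatorname{Reg}(\chi)+O(1).$$

The last case of Lemma 4.1, with $k=i$ and $S=\{i,j\}$, gives $Q_i+Q_j\ge Y_{ij}-O_1(1)$. By (D.8), there is a variable $\xi\ge0$, with $\mathrm E\xi=o(d)$ uniformly in $\chi$, such that
$$Q_i+Q_j+\xi\ge q\,(1-\hat y_i-\hat y_j)\quad\text{for all }i,j.$$
Set $p=1\wedge\min_i(Q_i/q+\hat y_i)$. Then, for all $i$ and $j$,
$$Q_i\ge q\,(p-\hat y_i)^+,\qquad Q_j+\xi\ge q\,(1-p-\hat y_j)^+ .$$
Hence, for every $w\in[0,1]$,
$$\operatorname{Reg}(\chi)\ge\frac{w\sum_i\mathrm EQ_i}{mI}+\frac{(1-w)\sum_j\mathrm EQ_j}{(K-m)J}-O(1)\ge q\,\mathrm E\phi_w(\hat y)-o(d).$$
By (D.7), $q\,\kappa(x)\lesssim R(\alpha,\beta)$.

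*Step 3: choice of delays.* Fix $c>\kappa(x)$. Consider measurable rules $p=p(\hat y)\in[0,1]$ that are invariant under permutations within $A$ and within its complement. Let $\mathcal C\subseteq\mathbb R^2$ consist of the points that dominate $(\mathrm Ef(p,\hat y),\mathrm Eg(p,\hat y))$ coordinatewise for some such rule.

The set $\mathcal C$ is convex, because $f$ and $g$ are convex in $p$. The infimum of $wz_1+(1-w)z_2$ over $z\in\mathcal C$ is $\mathrm E\phi_w(\hat y)$, as one sees by taking the smallest pointwise minimizer. If $(c,c)\notin\mathcal C$, a separating line would give a $w\in[0,1]$ with $\mathrm E\phi_w(\hat y)\ge c$. By (D.7), this is eventually impossible.

Choose a rule $p$ witnessing $(c,c)\in\mathcal C$, and set
$$e_i=\frac{q\,(p-\hat y_i)^+}{I},\qquad e_j=\frac{q\,(1-p-\hat y_j)^+}{J}.$$
Exchangeability within each group gives the first of the following inequalities, and the second is immediate:
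$$\mathrm Ee_k\le cq\ \text{ for all }k,\qquad Ie_i+Je_j\ge q\,(1-\hat y_i-\hat y_j)^+.\tag{D.12}$$

*Step 4: upper bound.* For each $A\in\Pi$, define
$$s_i^A=\big(N\vee\max_j\tau_{ij}(b)\big)+\lceil d/H+e_i\rceil,\qquad s_j^A=\big(N\vee\max_i\tau_{ij}(b)\big)+\lceil e_j\rceil .$$
Let $\hat A=\{k:\lambda_k(N)>0\}$. Use the certified procedure with $s_k=s_k^{\hat A}\wedge\lceil a^2\rceil$ if $\hat A\in\Pi$, and $s_k=N$ otherwise.

For large $a$, these release times depend only on observed data. Indeed, no stream is released before time $N$, and the delays are known at that time. Moreover, neither $i$ nor $j$ is released before $\tau_{ij}(b)\wedge\lceil a^2\rceil$, computed for $\hat A$.

Since $\mathrm Ee^{-Z_k(1)/2}<1$, Chernoff's bound gives a constant $\gamma>0$ with
$$\mathrm P_A(\hat A\ne A)\le Ke^{-\gamma N},\qquad \mathrm P_A(\tau_{ij}(b)>n)\le e^{b/2-\gamma n}.$$
Therefore $\mathrm E|s_k-s_k^A|\to0$.

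Next, at $\sigma=\tau_{ij}(b)$ we have $(b-H\sigma)^+\le|Z_i(\sigma)+Z_j(\sigma)-H\sigma|$. By (D.1), the right side has second moment $O(a)$. Applying (D.6) with $z=a/\sqrt d$ gives
$$\mathrm E[N-\tau_{ij}(b)]^+=O(\sqrt d).$$

These two estimates and (D.2) show that $s_k=\tau_k+e_k+O_1(\sqrt d)$. Since $e_k\ge0$, the same expansion holds for $\nu_k=\tau_k\vee s_k$. By (D.1),
$$Z_k(\nu_k)=\zeta_k+\mu_ke_k+O_1(\sqrt d).$$
Now (D.8), (D.12) and Lemma D.1 give $\delta_A(\nu)=o(d)$. Lemmas C.2(iii) and C.3 then yield, for all $k$ and $A$,
$$\mathrm E_A[T_k]-\mathcal L_{k,A}\le cq+o(d).$$
Letting $c\downarrow\kappa(x)$ completes the proof. ∎
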